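# Orthogonal Monte Carlo Concentrates Like the Best Quadratic Control Variate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Monte Carlo (OMC) estimates an isotropic expectation in $\mathbb R^d$ from blocks of mutually orthogonal samples. Lin, Chen, Zhang, Laroche and Choromanski proved that OMC obeys the Chernoff bound of independent sampling when the integrand is a monotone function of a single quantity $|\omega^\top\mathbf z|$. We determine the error exponent of OMC, up to a term of order $1/d$, for **every bounded measurable integrand**. It is the exponent of independent sampling corrected by the best quadratic control variate. The main theorem is two-sided and non-asymptotic, and the order $1/d$ is optimal. In particular, OMC satisfies Hoeffding's inequality for all bounded integrands, with the classical constant changed only by a factor $1+O(1/d)$. For the Gaussian kernel, its exponent can exceed that of independent sampling more than tenfold.

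## 1 Introduction & Related Work

Replacing independent random directions by orthogonal ones is a standard way to improve random feature maps [2], linear attention [3] and estimators of sliced Wasserstein distances [4]. The effect on the variance is well understood [2, 6, 7]. Petrovic, Bardenet and Desolneux [5] compute the variance for a general integrand on the sphere using spherical harmonics.

Less is known about tails. The closest work is that of Lin et al. [1], who use negative dependence to study integrands $f(\omega^\top\mathbf z)$. Their Theorem 1 shows that the Chernoff and Hoeffding bounds for independent samples remain valid when $f(t)$ is monotone in $|t|$. Their Theorem 2 splits a more general $f$ into two monotone parts and takes a union bound, so the result depends on the sizes of the parts. Choromanski et al. [3] improve on the independent upper-tail bound when $f$ is entire with nonnegative Taylor coefficients. All these results concern a single projection, and none identifies the true exponent.

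For arbitrary integrands, the strongest tool we know is the Brascamp–Lieb inequality on the rotation group of Barthe, Cordero-Erausquin, Ledoux and Maurey [8], which extends the spherical inequality of Carlen, Lieb and Loss [9]. It gives a Chernoff bound with **half** the exponent, and without a boundedness assumption its constant is optimal [9]. Inequalities of this kind are applied to other structured features in [10]. For functions of a fixed number of coordinates, large deviation principles as $d\to\infty$ are known [11, 12]. Their rates combine relative entropy with a second-moment constraint, which anticipates the form of our answer.

Our contributions are as follows.

- We compute the log-moment generating function of an orthogonal block, for any bounded integrand, with an error independent of the dimension [Sec. 3: Theorem 1].
- We deduce the error exponent of OMC, with matching upper and lower bounds [Sec. 3: Theorem 2].
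- We obtain Chernoff, Hoeffding and reduced-variance inequalities in which the loss of a factor $2$ is replaced by a correction of the optimal order $1/d$ [Sec. 3: Corollary 1, Proposition 1].
- We apply them to RBF kernels, to bounded pointwise nonlinear Gaussian kernels and to sliced Wasserstein distances [Sec. 3.1].

The proof removes one sample at a time. The idea of descending through equators and controlling each step by the spherical Radon transform and hypercontractivity comes from Klartag and Regev [13]. We add two ingredients. The control variate is re-optimized at every step, which cancels the leading error exactly. We also show that exponential tilting gives little weight to atypical equators.

## 2 Orthogonal Monte Carlo

Let $d\ge2$. A sample from an isotropic distribution $\mathcal D$ on $\mathbb R^d$ is $\omega=\rho u$, where $u$ is uniform on $S^{d-1}$ and $\rho\ge0$ is independent of $u$. Let $f:\mathbb R^d\to[a,b]$ be Borel, with $\ell=b-a>0$, and put
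$$F=\mathbb E f(\omega),\qquad X=f(\omega)-F,\qquad V=\mathbb EX^2 .$$
The mean of $s$ independent samples exceeds $F$ by $\epsilon$ with probability at most $e^{-s\mathcal L(\epsilon)}$, where
$$\Lambda(\theta)=\log\mathbb Ee^{\theta X},\qquad \mathcal L(\epsilon)=\sup_{\theta\ge0}\{\theta\epsilon-\Lambda(\theta)\}.$$

### 2.1 Orthogonal ensembles

An orthogonal block is $\omega_i=\rho_iu_i$, $i\le d$. Here $u_1,\dots,u_d$ are the columns of a Haar orthogonal matrix, and the $\rho_i$ are independent copies of $\rho$, independent of the matrix. We concatenate independent blocks and set
$$\widehat F^{\rm ort}=\frac1s\sum_{i=1}^sf(\omega_i),\qquad \Lambda_{\rm ort}(\theta)=\frac1d\log\mathbb E\exp\Big(\theta\sum_{i=1}^d(f(\omega_i)-F)\Big).$$
Unless stated otherwise, $s$ is a multiple of $d$.

## 3 Orthogonal Monte Carlo and Quadratic Control Variates

Let $\mathcal H_2$ be the space of functions $q(u)=u^\top Au$ on the sphere, with $A$ symmetric and traceless. Each has mean zero and can serve as a control variate, as in [14].

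**Definition 1 (quadratically controlled sampling).**
$$\Lambda_*(\theta)=\min_{q\in\mathcal H_2}\log\mathbb Ee^{\theta X+q(u)},\qquad \mathcal L_*(\epsilon)=\sup_{\theta\ge0}\{\theta\epsilon-\Lambda_*(\theta)\},\qquad V_*=\min_{q\in\mathcal H_2}\mathbb E(X-q(u))^2 .$$

Clearly $\Lambda_*\le\Lambda$, $\mathcal L_*\ge\mathcal L$ and $V_*\le V$. By convexity in $q$, we have $\Lambda_*(\theta)<\Lambda(\theta)$ unless $\mathbb E[e^{\theta X}uu^\top]$ is a multiple of the identity.

Every $q\in\mathcal H_2$ sums to zero over every orthonormal basis, so adding it to $f$ leaves OMC unchanged. Combined with [8], this observation yields only the exponent $\mathcal L_*/2$. We show that the correct exponent is $\mathcal L_*$, up to $O(1/d)$.

The argument is an induction on the dimension $m$. Let $\sigma$ be the uniform probability measure on $S^{m-1}$, and $\sigma_x$ the one on $S^{m-1}\cap x^\perp$. Let $\mathcal F_m(B)$ be the class of even Borel functions $\phi:S^{m-1}\to[-B,B]$. For such $\phi$ define
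$$Z(\phi)=\mathbb Ee^{\sum_{i\le m}\phi(u_i)},\qquad \Phi(\phi)=\min_{q\in\mathcal H_2}\log\sigma(e^{\phi+q}),\qquad Y(\phi)=Z(\phi)e^{-m\Phi(\phi)}.$$
Write $v=\sigma(\phi^2)$ and $h=e^{\phi+q-\Phi(\phi)}$, where $q$ is the minimizer. Let $\phi_x\in\mathcal F_{m-1}(B)$ be the restriction of $\phi$ to $x^\perp$, and define $W$ by
$$h(x)e^{W(x)}=\exp\big(\phi(x)+(m-1)\Phi(\phi_x)-m\Phi(\phi)\big).$$
Let $\nu$ be the law on orthonormal bases with density $e^{\sum\phi(u_i)}/Z(\phi)$, and let $\mu$ be the law of $u_1$ under $\nu$. Conditioning on $u_1$ gives
$$Y(\phi)\,\mu(dx)=h(x)e^{W(x)}\,Y(\phi_x)\,\sigma(dx).\tag{1}$$
The next two lemmas show that the errors in this recursion are summable over $m$.

**Lemma 1 (removing one sample).** *There are $C,\tau,m_0>0$, depending only on $B$, with the following property. For $m\ge m_0$ and $\phi\in\mathcal F_m(B)$ there is a Borel set $E$ with $\sigma(E)\le\min(e^{-2\tau m},Cv^4)$ and*
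$$\Big|\int_{E^c}he^Wd\sigma-1\Big|\le Cvm^{-3/2},\qquad \int_{E^c}h(x)e^{W(x)}\sigma_x(\phi^2)\,\sigma(dx)\le(1+Cm^{-3/2})v .$$

**Lemma 2 (rare directions stay rare).** *Let $\tau,K>0$ and $\phi\in\mathcal F_m(B)$. If $\sigma(E)\le\min(e^{-2\tau m},Kv^4)$ and $m\ge m_0$, then $\mu(E)\le Cvm^{-5/4}$. Here $C$ and $m_0$ depend only on $B,\tau,K$.*

They lead to our main result.

**Theorem 1 (exponential moments of OMC).** *For every $B>0$ there is $C_B<\infty$ such that, for all $d\ge2$, all isotropic $\mathcal D$, all Borel $f:\mathbb R^d\to[a,b]$ and all $|\theta|\le B/\ell$,*
$$\big|\Lambda_{\rm ort}(\theta)-\Lambda_*(\theta)\big|\le\frac{C_B\,\theta^2V}{d}.$$

**Theorem 2 (the error exponent of OMC).** *Let $\epsilon>0$ and $0<\theta\le B/\ell$, and put $\delta=C_B\theta^2V/d$. Then*
$$\mathbb P[\widehat F^{\rm ort}-F\ge\epsilon]\le\exp\big(-s(\theta\epsilon-\Lambda_*(\theta)-\delta)\big).$$
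*If $\theta$ is large enough that $\theta\epsilon\le\Lambda_*(\theta)-\delta$, then*
$$\Big|\lim_{s\to\infty}-\frac1s\log\mathbb P[\widehat F^{\rm ort}-F\ge\epsilon]-\mathcal L_*(\epsilon)\Big|\le\delta .$$

Lower tails follow by replacing $f$ with $-f$.

**Corollary 1 (bounds for every bounded integrand).** *There are a universal constant $C$ and constants $C'_B$ such that the following hold for $\epsilon>0$.*

*(a) If the supremum defining $\mathcal L(\epsilon)$ is attained at some $\theta\le B/\ell$, then*
$$\mathbb P[\widehat F^{\rm ort}-F\ge\epsilon]\le\exp\big(-(1-C_B'/d)\,s\mathcal L(\epsilon)\big).$$

*(b) With no further assumption,*
$$\mathbb P[|\widehat F^{\rm ort}-F|\ge\epsilon]\le2\exp\Big(-\frac{2s\epsilon^2}{(1+C/d)(b-a)^2}\Big).$$

*(c) With $U=V_*+C\big(V/d+\sqrt{\ell V\epsilon}+\ell\epsilon\big)$,*
$$\mathbb P[|\widehat F^{\rm ort}-F|\ge\epsilon]\le2\exp\big(-s\epsilon^2/(2U)\big).$$

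*(d) If $d$ does not divide $s$, including when $s<d$, then (a) and (b) hold with extra prefactors $C'_B$ and $C$ respectively.*

**Proposition 1 (the order $1/d$ is optimal).** *Let $\mathcal D=\mathcal N(0,\mathbf I_d)$, and let $f(\omega)$ be the sign of the product of the first four coordinates of $\omega$. There is $c>0$ such that, for all large $d$, Theorem 1 fails for this $f$ with $c$ in place of $C_B$, and Corollary 1(b) fails with $c$ in place of $C$.*

| Result | Integrands | Exponent | Matching lower bound |
|---|---|---|---|
| [1], Theorem 1 | monotone in $\lvert\omega^\top\mathbf z\rvert$ | $\mathcal L$ | no |
| [1], Theorem 2 | sums of two such functions | that of the worse part, at $\epsilon/2$ | no |
| from [8] | all | $\mathcal L_*/2$ | no |
| **this paper** | **all bounded** | $\mathcal L_*+O(1/d)$ | **yes** |

Table 1: Tail guarantees for OMC.

All proofs are in Appendix A.

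### 3.1 Applications

**RBF kernels.** Here $f(\omega)=\cos(\omega^\top\mathbf z)$. In any splitting of the cosine into monotone parts, both parts grow at least linearly. For polynomially tailed spectral laws, such as those of Matérn kernels, the increasing part therefore has no positive exponential moment. Corollary 1 needs no splitting. It gives $2\exp(-s\epsilon^2/(2+2C/d))$ for every RBF kernel normalized to equal $1$ on the diagonal.

**The gain for the Gaussian kernel.** Let $z=\|\mathbf z\|_2$, so that $V=\frac12(1-e^{-z^2})^2$. By symmetry, the $q$ attaining $V_*$ is a multiple of $d(u^\top\mathbf z/z)^2-1$. Hence, with $G\sim\mathcal N(0,1)$,
$$V-V_*\longrightarrow\tfrac12\operatorname{Cov}(\cos zG,G^2)^2=\tfrac12z^4e^{-z^2}\qquad(d\to\infty).$$
This is the variance reduction found in [2], and Corollary 1(c) transfers it to the tail exponent. At $z=1$ we have $V/V_*\to12.6\ldots$. For small fixed $\epsilon$ and large $d$, the exponent of OMC is therefore more than twelve times that of independent sampling.

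**Integrands involving several projections.** Our results cover the pointwise nonlinear Gaussian kernels $\mathbb E[\chi(\omega^\top\mathbf x)\chi(\omega^\top\mathbf y)]$ for every bounded $\chi$, including the sign function and $\tanh$. They also cover the sliced Wasserstein integrand $u\mapsto \mathrm{WD}_p^p(\eta_u,\eta'_u)$. Its values lie in $[0,\mathrm{WD}^p_p(\eta,\eta')]$, since projections are contractions.

## 4 Broader Impact

For bounded integrands in high dimension, the effect of orthogonality on the error exponent is that of an optimally tuned quadratic control variate, obtained without fitting any coefficients. Sample sizes chosen from Hoeffding's inequality remain valid for OMC after a relative increase of $O(1/d)$ and rounding up to whole blocks.

The results have two limitations. We do not make $C_B$ explicit, and we require boundedness. For its monotone class, Theorem 1 of [1] has no $1/d$ correction and allows unbounded functions, so it remains useful there.

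## APPENDIX A: Proofs of Theoretical Results

In A.1–A.3, $m$ is sufficiently large and $n=m-1$. The constants $c,C$ and the threshold for $m$ depend only on $B$ and on the fixed parameters of the statement being proved. We write $\|\cdot\|_p$ for the $L^p(\sigma)$ norm and $p'$ for the conjugate exponent. We often use $v\le B^2$.

### A.1 Preliminary estimates

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. Its dimension satisfies $N_k\asymp_km^k$. Let $\Pi_k$ be the projection onto it, and $\Pi_{\ge l}=I-\sum_{k<l}\Pi_k$. The Radon transform $R\psi(x)=\sigma_x(\psi)$ is self-adjoint and contracts every $L^p$. We use four known facts.

**(T1) Hypercontractivity [15].** For $\psi\in\mathcal H_k$ and $p\ge2$, $\|\psi\|_p\le(p-1)^{k/2}\|\psi\|_2$. By Minkowski's inequality this extends to vector-valued harmonics. Dually, $\|\Pi_k\psi\|_2\le(r-1)^{-k/2}\|\psi\|_r$ for $\psi\in L^r$ and $1<r\le2$.

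**(T2) Zonal kernels [16].** The kernel $K_k(x^\top y)$ of $\Pi_k$ is a polynomial in $x^\top y$ with leading coefficient $m(m+2)\cdots(m+2k-2)/k!$. As a function of $y$, it satisfies $\|K_k\|_2^2=\|K_k\|_\infty=N_k$. By the Funk–Hecke formula, a polynomial kernel $Q(x^\top y)$ acts on $\mathcal H_k$ as the scalar $\sigma(QK_k)/N_k$.

By Laplace's formula, averaging over the points at angle $\vartheta$ from $x$ acts on $\mathcal H_k$ as $\mathbb E(\cos\vartheta+\mathrm it\sin\vartheta)^k$, where $t$ is a coordinate of a uniform point of $S^{m-2}$. In particular, the eigenvalues $\lambda_k$ of $R$ vanish for odd $k$, and
$$\lambda_{2j}=(-1)^j\prod_{i=0}^{j-1}\frac{2i+1}{m-1+2i}.$$
Thus $\lambda_2=-1/n$ and $\lambda_4=3/(m^2-1)$. Also $|\lambda_{2j}|$ decreases in $j$, and $|\lambda_k|\le(k/m)^{k/2}$ for $1\le k\le m$.

**(T3) Busemann's intersection inequality for star bodies [17].** In terms of radial functions, and extended by density, it reads $\|R\psi\|_m\le\|\psi\|_{m'}$.

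**(T4) Brascamp–Lieb inequality [8, Proposition 9].** For Borel $g\ge0$, $\mathbb E\prod_{i\le m}g(u_i)^{1/2}\le\sigma(g)^{m/2}$.

**Lemma 3 (the optimal tilt).** *Let $\phi\in\mathcal F_m(B)$. There is $r\in(1,2)$, depending only on $B$, such that*
$$\|h\|_{L^r(\varsigma)}+\|\log h\|_{L^2(\varsigma)}\le C\quad\text{for }\varsigma=\sigma\text{ and for every }\varsigma=\sigma_x .$$
*The function $\psi=h-1$ is even, $\Pi_0\psi=\Pi_2\psi=0$, and $\|\psi\|_r\le C\sqrt v$.*

*Proof.* For $q\in\mathcal H_2$, (T1) gives $\|q\|_4\le3\|q\|_2$, so $\|q\|_2\le9\|q\|_1$ by Hölder's inequality. Hence $\sigma(e^q)\ge\sigma(q_+)\ge\|q\|_2/18$. The minimum defining $\Phi$ is therefore attained in every dimension, and the minimizer is unique by strict convexity. Stationarity gives $\Pi_2h=0$.

Since $|\Phi(\phi)|\le B$, the minimizer satisfies $\sigma(e^q)\le e^{2B}$. Write $q(x)=\frac m2x^\top Ax$. Then $\|q\|_2^2=\frac m{2(m+2)}\|A\|_F^2$, so $\|A\|_F\le C$.

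Let $a_1$ be the top eigenvalue of $A$, and $x_1$ the coordinate along its eigenvector. Jensen's inequality given $x_1$ yields
$$e^{2B}\ge\sigma\Big(\exp\Big(\frac{ma_1}{2n}(mx_1^2-1)\Big)\Big).$$
The right side increases in $a_1\ge0$. Put $\delta_0=e^{-4B-2}$. At $a_1=1-\delta_0$ its lower limit as $m\to\infty$ is at least $(e\delta_0)^{-1/2}>e^{2B}$, because $\sqrt m\,x_1$ tends in law to $\mathcal N(0,1)$. So $a_1\le1-\delta_0$ for large $m$.

Let $r_0=1+\delta_0/2$, and let $A'$ be the compression of $A$ to $x^\perp$. The eigenvalues of $\frac{r_0m}nA'$ are at most $1-\delta_0/4$, and $|\operatorname{tr}A'|+\|A'\|_F\le C$. Let $G$ be standard Gaussian on $x^\perp$. Jensen's inequality in $|G|^2$ gives
$$\sigma_x(e^{r_0q})\le\mathbb Ee^{\frac{r_0m}{2n}G^\top A'G}=\det\Big(I-\frac{r_0m}nA'\Big)^{-1/2}\le e^{C|\operatorname{tr}A'|+C\|A'\|_F^2}\le C .$$
Also $\sigma_x(q^2)=\frac{m^2(2\|A'\|_F^2+(\operatorname{tr}A')^2)}{4n(n+2)}\le C$. This proves the norm bounds for $\sigma_x$ with exponent $r_0$. Averaging over $x$ proves them for $\sigma$.

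Finally,
$$\|\sqrt h-1\|_2^2\le-\sigma(\log h)=\Phi(\phi)-\sigma(\phi)\le\sigma(e^\phi-1-\phi)\le Cv .$$
Define $r\in(1,r_0)$ by $\frac1r=\frac12+\frac1{2r_0}$. Then $\|\psi\|_r\le\|\sqrt h-1\|_2\|\sqrt h+1\|_{2r_0}\le C\sqrt v$. ∎

Give $\mathcal H_2$ the inner product of $L^2(\sigma)$, and write $|\cdot|$ for its norm and for Hilbert–Schmidt norms. Let $\xi(y)\in\mathcal H_2$ represent evaluation at $y$. Then
$$\langle\xi(x),\xi(y)\rangle=K_2(x^\top y),\qquad |\xi|\le m,\qquad \sigma(\xi\otimes\xi)=I.$$

**Lemma 4 (moments on equators).** *Fix integers $j,k,l\ge0$ and exponents $r>1$, $p<\infty$. If $\psi=\Pi_{\ge k}\psi$, then*
$$\|R\,\Pi_{\ge l}(\psi\,\xi^{\otimes j})\|_p\le Cm^{(2j-k-l)/4}\|\psi\|_r .$$

*Proof.* By increasing $p$ or decreasing $r$, we may assume $r=p'$ and $p\ge2$.

First let $\psi\in\mathcal H_a$ for a fixed $a\ge k$. For fixed $i$, (T2), Hölder's inequality and (T1) give
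$$\|\Pi_i(\psi\xi^{\otimes j})\|_2^2=\iint\psi(x)\psi(y)(K_2^jK_i)(x^\top y)\,d\sigma d\sigma=\frac{\sigma(K_2^jK_iK_a)}{N_a}\|\psi\|_2^2\le Cm^{j+(i-a)/2}\|\psi\|_2^2 .$$
Multiply by $\lambda_i^2\le Cm^{-i}$ and sum over $l\le i\le a+2j$. This proves the claimed bound from $L^2$ to $L^2$. By (T1), the lemma follows for the components of a general $\psi$ below any fixed degree $k_0\ge l+2j$.

The remaining part is $T\psi=R(\xi^{\otimes j}\Pi_{\ge k_0}\psi)$. Here the argument of $R$ has no component below degree $k_0-2j$, so $\|T\|_{2\to2}\le Cm^{2j-k_0/2}$. For $m\ge2p$, (T3) and (T1) give $\|T\|_{(2p)'\to2p}\le Cm^j$. Riesz–Thorin interpolation, which applies to Hilbert-valued functions, gives
$$\|T\|_{p'\to p}\le Cm^{2j-k_0/(2p-2)}.$$
It remains to take $k_0$ large in terms of $j,k,l,p$. ∎

**Lemma 5 (tails on equators).** *There is $c_0>0$ such that the function $\psi$ of Lemma 3 satisfies $\sigma(|R\psi|>\eta^2)\le e^{-c_0\eta m}$ for all $\eta\in[m^{-1/2},1]$.*

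*Proof.* Let $\delta_1\le e^{-4}$ be a small constant, and let $k_0$ be the largest even integer at most $\delta_1\eta m$. Put $\psi^\flat=\psi\mathbf 1_{|\psi|\le e^{k_0}}$ and $\psi^\sharp=\psi-\psi^\flat$, so that $\|\psi^\sharp\|_1\le Ce^{-(r-1)k_0}$. Since $\Pi_0\psi=\Pi_2\psi=0$,
$$R\psi=\sum_{k=4}^{k_0}\lambda_k\Pi_k\psi^\flat+\Big[R\Pi_{\ge k_0+1}\psi^\flat+R(I-\Pi_0-\Pi_2)\psi^\sharp\Big].$$
The bracket has $L^1$ norm at most $\delta_1^{k_0/2}e^{k_0}+Cm^2e^{-(r-1)k_0}$. Its absolute value therefore exceeds $\eta^2/2$ only on a set of measure at most $Cm^3e^{-(r-1)k_0}$.

For $4\le k\le k_0$ take $p=2k_0/k$. By (T1) and (T2),
$$\|\lambda_k\Pi_k\psi^\flat\|_p\le\Big(\frac{2\delta_1\eta}{r-1}\Big)^{k/2}\|\psi\|_r .$$
By Markov's inequality, $|\lambda_k\Pi_k\psi^\flat|$ is at most $e^{k/2}$ times this bound outside a set of measure $e^{-k_0}$. For small $\delta_1$, these thresholds sum to at most $\eta^2/2$. The total exceptional measure is at most $k_0e^{-k_0}+Cm^3e^{-(r-1)k_0}$. This is at most $e^{-c_0\eta m}$, because $\eta m\ge\sqrt m$. ∎

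### A.2 Proof of Lemma 1

Write $O_*(\gamma)$ for a function of $x$ whose $L^p(\sigma)$ norm is at most $C_{B,p}\gamma$, for each fixed $p<\infty$ and all $m\ge m_0(B,p)$. Only finitely many $p$ will be used. By Hölder's inequality such bounds multiply, and $\sigma(h\,O_*(\gamma))=O(\gamma)$. Let $\psi=h-1$. Lemmas 3 and 4 give
$$R\psi=O_*(\sqrt v\,m^{-2}),\qquad R\Pi_{\ge6}\psi=O_*(\sqrt v\,m^{-3}).\tag{2}$$

**Step 1: re-optimizing on an equator.** Let $\mathcal H_2^x\subset\mathcal H_2$ consist of the forms $y^\top Ay$ with $Ax=0$. Restriction identifies it with the space of quadratic harmonics on $x^\perp$. For $w\in\mathcal H_2^x$,
$$\sigma_x(w)=0,\qquad \sigma_x(w^2)=\kappa|w|^2,\qquad \kappa=\frac{m(m+2)}{m^2-1}.$$
On $x^\perp$, the minimizer $q$ equals $-q(x)/n$ plus an element of $\mathcal H_2^x$. The definition of $W$ therefore becomes
$$W(x)=n\log\min_{w\in\mathcal H_2^x}J(w),\qquad J(w)=\sigma_x(he^w).$$
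In particular,
$$W\le n\log(1+R\psi)\le nR\psi.\tag{3}$$

Let $w_*$ minimize $J$. Jensen's inequality and Lemma 3 give $c\le J(w_*)\le J(0)\le C$. The function $he^{w_*}/J(w_*)$ is the optimal tilt for $\phi_x$. Apply Lemma 3 in dimensions $m$ and $m-1$, and interpolate by Hölder's inequality. For $t\in[0,1]$, the functions $h_t=he^{tw_*}$ then satisfy
$$\|h_t\|_{L^r(\sigma_x)}+\|\log h_t\|_{L^2(\sigma_x)}\le C.$$
By (T1), the first three derivatives of $J$ are bounded by $C$, as multilinear forms, on the segment $[0,w_*]$. The Hessian is at least $cI$ there. Indeed, if $\sigma_x(w^2)=1$, Jensen's inequality for the measure $w^2\sigma_x$ gives
$$\sigma_x(h_tw^2)\ge\exp\sigma_x(w^2\log h_t)\ge\exp\big(-9\|\log h_t\|_{L^2(\sigma_x)}\big)\ge c.\tag{4}$$

Put $\beta=\nabla J(0)$ and $\Gamma_x=\nabla^2J(0)$. From $\nabla J(w_*)=0$ we get $|w_*|\le C|\beta|$ and $\beta+\Gamma_xw_*=O(|\beta|^2)$. Taylor's formula now gives, uniformly in $x$,
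$$J(w_*)=1+R\psi(x)-\tfrac12\langle\beta,\Gamma_x^{-1}\beta\rangle+O(|\beta|^3).\tag{5}$$

**Step 2: the gradient and the Hessian.** Define operators on $\mathcal H_2$ by
$$\Delta=\sigma(\psi\,\xi\otimes\xi),\qquad\Gamma=I+\Delta=\sigma(h\,\xi\otimes\xi).$$
The argument for (4) gives $\Gamma\succeq cI$. We have $\operatorname{tr}\Delta^2=\iint\psi(x)\psi(y)K_2(x^\top y)^2\,d\sigma d\sigma$, and $\psi$ has no component below degree four. Comparing the leading coefficients of $K_2^2$ and $K_4$ yields
$$\operatorname{tr}\Delta^2=\frac{6m(m+2)}{(m+4)(m+6)}\|\Pi_4\psi\|_2^2\le Cv .\tag{6}$$
Hence $\Delta\xi=O_*(\sqrt v)$ by (T1).

Let $P_x$ be the orthogonal projection onto $\mathcal H_2^x$. The matrix of $\xi(y)$ is a fixed multiple of $yy^\top-I/m$, and
$$yy^\top-\frac Im=\Big(yy^\top-\frac{I-xx^\top}n\Big)-\frac1n\Big(xx^\top-\frac Im\Big).$$
For $y\perp x$, the first term lies in $\mathcal H_2^x$ and the second is orthogonal to it. Thus $P_x\xi(y)=\xi(y)+\xi(x)/n$, and
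$$\beta=P_x\sigma_x(\psi\xi)=R(\psi\xi)(x)+\tfrac1nR\psi(x)\,\xi(x).$$
The function $\psi\xi$ is even, with $\Pi_0(\psi\xi)=0$ and $\Pi_2(\psi\xi)=\Delta\xi$. Lemma 4 with $(j,k,l)=(1,4,4)$, together with (2), gives
$$\beta=-\tfrac1n\Delta\xi+O_*(\sqrt v\,m^{-3/2}).\tag{7}$$

Extend $\Gamma_x$ by the identity on the orthogonal complement of $\mathcal H_2^x$. With $\Delta_x=\sigma_x(\psi\,\xi\otimes\xi)$,
$$\Gamma_x-\Gamma=(\kappa-1)P_x+P_x(\Delta_x-\Delta)P_x+(P_x\Delta P_x-\Delta).$$
We bound the three terms in operator norm.

- The first is $O(1/m)$.
- The second is $O_*(m^{-1/2})$, by Lemma 4 with $(j,k,l)=(2,4,2)$.
- The third is at most $2|(I-P_x)\Delta|$. The space $\mathcal H_2$ is irreducible and $I-P_x$ has rank $m$, so $I-P_x$ averages to $(m/N_2)I$. Hence $|(I-P_x)\Delta|^2$ has mean $O(1/m)$. Since $P_x$ is a polynomial of degree four in $x$, (T1) shows that this term is $O_*(m^{-1/2})$.

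Both $\Gamma_x$ and $\Gamma$ are at least $cI$. Therefore
$$\|\Gamma_x^{-1}-\Gamma^{-1}\|_{\rm op}=O_*(m^{-1/2}).\tag{8}$$

**Step 3: the cancellation.** By (2), (5) and (7), $J(w_*)-1=O_*(\sqrt v\,m^{-2})$. Since $J(w_*)\ge c$, replacing $\log J(w_*)$ by $J(w_*)-1$ costs $O_*(vm^{-4})$. Using (8) as well, we obtain
$$W=nR\psi-\frac1{2n}\langle\Delta\xi,\Gamma^{-1}\Delta\xi\rangle+O_*(vm^{-3/2}),\qquad W=O_*(\sqrt v/m).$$
Now integrate against $h$. By (2),
$$\sigma(hR\psi)=\sigma(\psi R\psi)=\lambda_4\|\Pi_4\psi\|_2^2+O(vm^{-3}).$$
Since $\Gamma$ and $\Delta$ commute,
$$\sigma\big(h\langle\Delta\xi,\Gamma^{-1}\Delta\xi\rangle\big)=\operatorname{tr}(\Delta\Gamma^{-1}\Delta\Gamma)=\operatorname{tr}\Delta^2.$$
By (6), the terms of order $1/m$ cancel:
$$\sigma(hW)=\Big(\frac3{m+1}-\frac{3m(m+2)}{(m-1)(m+4)(m+6)}\Big)\|\Pi_4\psi\|_2^2+O(vm^{-3/2})=O(vm^{-3/2}).\tag{9}$$

**Step 4: exponentiating.** Put $p=2r'$, $\eta_0=\min(1,c_0/(2p))$ and $E=\{|R\psi|>\eta_0^2\}$. Lemma 5 gives $\sigma(E)\le e^{-2\tau m}$ with $\tau=c_0\eta_0/2$. Also
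$$\mathbf 1_E\le\eta_0^{-4}(R\psi)^2=O_*(vm^{-4}),$$
and taking the $L^4$ norm gives $\sigma(E)\le Cv^4$.

For $1\le t\le\eta_0^2m$, Lemma 5 gives $\sigma(m|R\psi|>t)\le e^{-c_0\sqrt{tm}}\le e^{-2pt}$. With (3), this shows $\|\mathbf 1_{E^c}e^{W_+}\|_{2r'}\le C$. By Hölder's inequality,
$$\sigma\big(h\mathbf 1_{E^c}e^{W_+}O_*(\gamma)\big)=O(\gamma).$$
Let $\chi=\mathbf 1_{E^c}e^W$. Then
$$|\chi-1-W|\le\mathbf 1_E(1+|W|)+\mathbf 1_{E^c}e^{W_+}W^2.$$
The right side has integral $O(vm^{-2})$ against $h$. With (9), we get $\sigma(h\chi)=1+O(vm^{-3/2})$, which is the first claim.

For the second, let $\zeta=R(\phi^2)-v$. Lemma 4 with $(j,k,l)=(0,2,2)$ gives $\zeta=O_*(\sqrt v/m)$, since $\|\phi^2-v\|_2\le B\sqrt v$. By self-adjointness and (2), $\sigma(h\zeta)=\sigma(\phi^2R\psi)=O(vm^{-2})$. The bound $|\chi-1|\le\mathbf 1_E+\mathbf 1_{E^c}e^{W_+}|W|$ gives $\sigma(h|\chi-1||\zeta|)=O(vm^{-2})$. Hence
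$$\sigma\big(h\chi R(\phi^2)\big)=v\,\sigma(h\chi)+O(vm^{-2})\le(1+Cm^{-3/2})v.\qquad∎$$

### A.3 Proof of Lemma 2

Let $g=d\mu/d\sigma$. The first two steps prove
$$\mu(g\ge e^{\tau m})\le Cm^{-5/4}.\tag{10}$$

**Step 1: an entropy bound.** The relative entropy of $\nu$ with respect to Haar measure is at most $2mB$. The Gibbs variational inequality and (T4) give
$$\tfrac m2\sigma(g\log g)\le2mB+\log\mathbb E\prod_ig(u_i)^{1/2}\le2mB.$$
So $\sigma(g\log_+g)\le L:=4B+1$, and
$$\mu(g\ge e^t)\le L/t\qquad(t>0).\tag{11}$$
Given $u_1=x$, the other vectors follow the tilted law for $\phi_x$. Thus (11) also holds for the conditional law of $u_2$ and its density $g_x$ with respect to $\sigma_x$.

**Step 2: resampling within a plane.** Let $P=\operatorname{span}(u_1,u_2)$. Relative to the uniform law on orthonormal pairs, $(u_1,u_2)$ has density
$$g(x)g_x(y)=e^{\phi(x)+\phi(y)}\Psi(P),\qquad\Psi(P)=Z(\phi|_{P^\perp})/Z(\phi).\tag{12}$$
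Put $M=e^{4L+2B}$. Call a unit vector $x\in P$ *heavy* if
$$g(x)\ge e^{\tau m}\quad\text{and}\quad M^{-1}\le\Psi(P)/g(x)\le M.$$
Given $u_1=x$, the event $g_x(u_2)>e^{4L}$ has probability at most $1/4$ by (11). The event $g_x(u_2)<e^{-4L}$ has probability at most $e^{-4L}\le1/4$. Hence
$$\pi_0:=\nu(u_1\text{ is heavy})\ge\tfrac12\mu(g\ge e^{\tau m}).$$

Let $\alpha(P)=\nu(u_1\text{ is heavy}\mid P)$. If $\alpha(P)>0$, then $\Psi(P)\ge e^{\tau m}/M$. By (12), one of $g(u_1)$ and $g_{u_1}(u_2)$ is then at least $e^{\tau m/3}$. By (11) this has probability at most $C/m$. The Cauchy–Schwarz inequality gives
$$\pi_0^2\le\frac Cm\,\mathbb E_\nu\alpha^2.\tag{13}$$

The last expectation is the probability that $x$ and $x'$ are both heavy, where $x,x'$ are conditionally independent copies of $u_1$ given $P$. By (12), their conditional density on the unit circle of $P$ is at most $e^{4B}$. The density of $P$ relative to the invariant law is at most $e^{2B}\Psi(P)$.

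Let $\vartheta$ be the angle between $x$ and $x'$. Pairs with $\sin\vartheta<m^{-1/4}$ contribute at most $Cm^{-1/4}\pi_0$. For the other pairs, heaviness gives $\Psi(P)\le M\sqrt{g(x)g(x')}$. So they contribute at most
$$C\sup_{\sin\vartheta\ge m^{-1/4}}\sigma(G\,S_\vartheta G),\qquad G=\sqrt g\,\mathbf 1_{g\ge e^{\tau m}},$$
where $S_\vartheta$ is the averaging operator in (T2).

We have $\|G\|_2\le1$ and $\sigma(G>0)\le e^{-\tau m}$, so $\|G\|_{4/3}\le e^{-\tau m/4}$. By (T1),
$$\sum_{k\le\tau m/4}\|\Pi_kG\|_2^2\le\sum_{k\le\tau m/4}3^ke^{-\tau m/2}\le Ce^{-cm}.$$
For $k>\tau m/4$, Laplace's formula bounds the absolute value of the eigenvalue of $S_\vartheta$ by
$$\mathbb E\big(1-(1-t^2)\sin^2\vartheta\big)^{k/2}\le e^{-k\sin^2\vartheta/4}+\mathbb P[t^2>1/2]\le Ce^{-c\sqrt m}.$$
Thus (13) becomes $\pi_0^2\le Cm^{-5/4}\pi_0+Ce^{-c\sqrt m}$, which proves (10).

**Step 3: the factor $v$.** By Jensen's inequality, $\log Z(\phi)\ge m\sigma(\phi)$. By (T4),
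$$\tfrac12\log Z(2\phi)\le\tfrac m4\log\sigma(e^{4\phi})\le m\sigma(\phi)+C_1mv.$$
The Cauchy–Schwarz inequality and the two bounds on $\sigma(E)$ give
$$\mu(E)\le\sigma(E)^{1/2}\frac{Z(2\phi)^{1/2}}{Z(\phi)}\le K^{1/4}v\,e^{-\tau m/2+C_1mv}.$$
This proves the lemma when $v\le\tau/(4C_1)$. For larger $v$, (10) gives
$$\mu(E)\le e^{\tau m}\sigma(E)+\mu(g\ge e^{\tau m})\le Cm^{-5/4}\le C'vm^{-5/4}.\qquad∎$$

### A.4 Proof of Theorem 1

We first show that for every $m\ge2$ and $\phi\in\mathcal F_m(B)$,
$$|\log Z(\phi)-m\Phi(\phi)|\le C\sigma(\phi^2).\tag{14}$$
Let $c_m$ be the least constant with $|Y(\phi)-1|\le c_m\sigma(\phi^2)$ on $\mathcal F_m(B)$. Let $y_m$ be the infimum of $Y$ on that class. By Jensen's and Hölder's inequalities, both $\log Z(\phi)$ and $m\Phi(\phi)$ lie between $m\sigma(\phi)$ and
$$\log\sigma(e^{m\phi})\le m\sigma(\phi)+m^2e^{mB}v.$$
So $c_m<\infty$ and $y_m>0$ for each $m$.

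For large $m$, take $E$ from Lemma 1 and integrate (1) over $E^c$:
$$(1-\mu(E))\,Y(\phi)=\int_{E^c}h(x)e^{W(x)}Y(\phi_x)\,\sigma(dx).$$
We have $|Y(\phi_x)-1|\le c_{m-1}\sigma_x(\phi^2)$. Lemma 1 therefore gives
$$(1-\mu(E))\,|Y(\phi)-1|\le\mu(E)+Cvm^{-3/2}+c_{m-1}(1+Cm^{-3/2})v .$$
It also gives $Y(\phi)\ge(1-Cm^{-3/2})y_{m-1}$. Inserting Lemma 2, we obtain
$$c_m\le(1+Cm^{-5/4})c_{m-1}+Cm^{-5/4},\qquad y_m\ge(1-Cm^{-3/2})y_{m-1}.$$
The errors are summable, so $\sup_mc_m<\infty$ and $\inf_my_m>0$. This proves (14).

Now take $m=d$ and define
$$e^{\phi(u)}=\tfrac12\mathbb E_\rho\big[e^{\theta(f(\rho u)-F)}+e^{\theta(f(-\rho u)-F)}\big].\tag{15}$$
Then $\phi\in\mathcal F_d(B)$. Haar measure is invariant under sign changes of the columns, and the radii are independent. Hence $\log Z(\phi)=d\Lambda_{\rm ort}(\theta)$. Every $q\in\mathcal H_2$ is even, so $\Phi(\phi)=\Lambda_*(\theta)$. Finally, $|\phi|\le e^B|e^\phi-1|$ and $|e^{\theta X}-1|\le e^B|\theta X|$. Jensen's inequality gives $\sigma(\phi^2)\le e^{4B}\theta^2V$, and the theorem follows from (14). ∎

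### A.5 Proof of Theorem 2

The blocks are independent, so Markov's inequality bounds the probability by $\exp(-s(\theta\epsilon-\Lambda_{\rm ort}(\theta)))$. Theorem 1 gives the first claim.

By Cramér's theorem for closed half-lines [18, Corollary 2.2.19], applied to the block sums, the limit exists and equals $\sup_{t\ge0}\{t\epsilon-\Lambda_{\rm ort}(t)\}$. The function $\Lambda_*$ is convex, being a partial minimum of a jointly convex function. Thus $t\epsilon-\Lambda_*(t)$ and $t\epsilon-\Lambda_{\rm ort}(t)$ are both concave and vanish at $0$. Both are nonpositive at $t=\theta$, by the hypothesis and Theorem 1. Their suprema are therefore attained in $[0,\theta]$, where the two functions differ by at most $\delta$. ∎

### A.6 Proof of Corollary 1

(a) For $0\le t\le\theta$, the density $e^{tX-\Lambda(t)}$ is at least $e^{-B}$, so $\Lambda''(t)\ge e^{-B}V$. Hence
$$\mathcal L(\epsilon)=\int_0^\theta t\Lambda''(t)\,dt\ge e^{-B}\theta^2V/2.$$
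Apply Theorem 2 with $\Lambda_*\le\Lambda$ and $\delta\le2e^BC_B\mathcal L(\epsilon)/d$.

(b) We may assume $\epsilon\le\ell$. Hoeffding's lemma gives $\Lambda(\theta)\le\theta^2\ell^2/8$, and $V\le\ell^2/4$. By Theorem 1 with $B=4$,
$$\Lambda_{\rm ort}(\theta)\le(1+C/d)\theta^2\ell^2/8\qquad(|\theta|\le4/\ell).$$
Apply Markov's inequality with $\theta=\pm4\epsilon/((1+C/d)\ell^2)$.

(c) Let $q$ attain $V_*$, so that $\|q\|_2^2\le V\le\ell^2$. By (T1), $\mathbb E|X-q|^k\le(2k)^k\ell^{k-2}V$ for $k\ge3$. Expand $\mathbb Ee^{\theta(X-q)}$ in powers of $\theta$ and use Theorem 1. For $|\theta|\ell\le1/(4e)$ this gives
$$\Lambda_{\rm ort}(\theta)\le\tfrac12\theta^2\big(V_*+C_0V/d+C_0|\theta|\ell V\big),$$
with $C_0$ universal. For $\theta=\pm\epsilon/U$ we have $|\theta|\ell\le1/C$ and $|\theta|\ell V\le\sqrt{\ell V\epsilon}/C$. If $C$ is large, then $\Lambda_{\rm ort}(\theta)\le\theta^2U/2$, and Markov's inequality gives the claim.

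(d) It suffices to show that a partial block of size $1\le k<d$ has moment generating function at most $Ce^{k\Lambda(\theta)}$ for $|\theta|\ell\le B$, with $C$ depending only on $B$. With $\phi$ as in (15), put
$$\gamma_i=e^{\phi(u_i)-\Lambda(\theta)}\in[e^{-B},e^B],\qquad \alpha=k/d.$$
We must bound $\mathbb E\prod_{i\le k}\gamma_i$. Given the basis, let $N$ be a sum of $d$ independent Bernoulli variables with means $\alpha\gamma_i/(1-\alpha+\alpha\gamma_i)$. By exchangeability,
$$\binom dk\alpha^k(1-\alpha)^{d-k}\,\mathbb E\prod_{i\le k}\gamma_i=\mathbb E\Big[\mathbb P[N=k\mid u_1,\dots,u_d]\prod_{i\le d}(1-\alpha+\alpha\gamma_i)\Big].$$
The conditional variance of $N$ is at least $e^{-3B}d\alpha(1-\alpha)$. Fourier inversion, with $|\mathbb Ee^{\mathrm itN}|\le e^{-(1-\cos t)\operatorname{Var}N}$, bounds the conditional probability by $C(d\alpha(1-\alpha))^{-1/2}$. By Stirling's formula, the coefficient on the left is at least $c(d\alpha(1-\alpha))^{-1/2}$.

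Finally, $\tilde\phi=\log(1-\alpha+\alpha e^{\phi-\Lambda(\theta)})$ lies in $\mathcal F_d(B)$ and has $\Phi(\tilde\phi)\le0$. By (14), $\mathbb E\prod_{i\le d}(1-\alpha+\alpha\gamma_i)\le C$. Hence $\mathbb E\prod_{i\le k}\gamma_i\le C$. ∎

### A.7 Proof of Proposition 1

The function $f$ depends only on the direction of $\omega$ and is odd in each of four coordinates. On the sphere, it is therefore orthogonal to all polynomials of degree at most three. Since $e^{\theta f}=\cosh\theta+f\sinh\theta$ almost everywhere, the minimizer in Definition 1 is $q=0$. Thus $\Lambda_*(\theta)=\log\cosh\theta$ and $V=1$.

Let $Q(x)=x_1x_2x_3x_4\in\mathcal H_4$, and let $G\sim\mathcal N(0,\mathbf I_d)$. Then
$$\|\Pi_4f\|_2^2\ge\frac{\sigma(|Q|)^2}{\sigma(Q^2)}\ge\frac{(\mathbb E|Q(G)|)^2}{\mathbb EQ(G)^2}=\Big(\frac2\pi\Big)^4 .$$
By (T2), for all large $d$,
$$\Lambda_{\rm ort}''(0)=1+(d-1)\sum_{k\ge4}\lambda_k\|\Pi_kf\|_2^2\ge1+\frac{3(2/\pi)^4}{d+1}-\frac{15}{(d+1)(d+3)}\ge1+\frac1{3d}.$$
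Letting $\theta\to0$ shows that the constant in Theorem 1 is at least $1/6$.

Here $b-a=2$. Suppose the bound $2\exp(-s\epsilon^2/(2U))$ holds for all $s$ and $\epsilon$. Take $\epsilon=t/\sqrt s$, apply the central limit theorem to the blocks, and let $t\to\infty$. This gives $U\ge\Lambda''_{\rm ort}(0)$. So the constant in Corollary 1(b) is at least $1/3$. ∎
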